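\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}

\newtheorem{Prop}{Proposition}
\newtheorem*{Thm}{Theorem}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Par}{\mathrm{Par}(\mathbf{C})}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\mono}{\rightarrowtail}

\begin{document}

\begin{frontmatter}
\title{A single proof of forward and backward propagation\\ in hierarchies of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Harmer and Oshurko that a sesqui-pushout rewrite of one object of a hierarchy, at a monic instance and with composable factorizations of the rule, extends uniquely to a valid rewrite of the whole hierarchy that can be carried out in place. Backward propagation, originally defined by two pullbacks and a final pullback complement, is shown to be a single pullback of partial maps. It thereby becomes the formal dual of forward propagation, and both halves of the theorem follow from one elementary fact about pullbacks. The forward half assumes pushouts; the backward half assumes pullbacks and final pullback complements over monos.
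\end{abstract}
\end{frontmatter}

\section{Introduction}

We give a new proof of the main theorem of Harmer and Oshurko \cite{HO} on the update of \emph{hierarchies}, i.e.\ commutative diagrams whose shape is a directed acyclic graph (DAG). The objects are typically graphs and the arrows typings, such as that of a database by its schema. When one object is rewritten, others may have to follow: additions and merges travel \emph{forwards} to its types, while deletions and clones travel \emph{backwards} to its instances. For each object concerned, a \emph{factorization} of the rule says how much of the rule that object is to undergo.

The theorem states that, if the instance of the rule is a mono and the factorizations satisfy a \emph{composability} condition along each edge, then the arrows of the hierarchy can be rebuilt in exactly one way compatible with the rewrites, and the result again commutes. Moreover, the objects can be replaced one at a time without ever losing commutativity. We prove all of this, in any category with pushouts for the forward direction, and in any category with pullbacks and final pullback complements over monos for the backward direction.

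\subsection*{Two directions, one argument}

In \cite{HO}, each direction has its own inductive construction and its own proof of commutativity. The backward one is much the heavier. It restricts each object to the part lying over the instance, lifts the rule to that part and applies the lifted rule; each edge must then be carried through these three stages, by three successive universal properties.

Our observation is that a backward factorization is just a \emph{partial} map $x_i$ from the object $G_i$ to the middle object $L_i$ of the factorized rule. With this reading, the two ways of updating $G_i$ are
\[
G_i^+ = G_i +_{L_i} L^+ \qquad\text{and}\qquad G_i^- = G_i \times_{L_i} L^-,
\]
where the pullback is taken among partial maps, and the two composability conditions are dual, equation for equation. The proof therefore has two steps. Proposition~\ref{p-par} establishes the formula for $G_i^-$; it concerns one object and contains our only use of the finality of pullback complements. Proposition~\ref{p-hier} rebuilds a hierarchy from pullbacks in an arbitrary category; it serves for both directions and for every intermediate state of an in-place update. The agreement of the two descriptions of backward propagation in \cite{HO}, proved there by a separate chase around a cube, also reduces to the pasting lemma for pullbacks.

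\subsection*{Related work}

The definitions of hierarchy, factorization, propagation and composability are those of \cite{HO}. The sequel \cite{HO2} organizes the propagated rules into a hierarchy of their own, and still rebuilds the arrows separately for pullback complements and for pushouts. We know of no earlier proof that obtains the two directions from one statement.

Final pullback complements are due to Dyckhoff and Tholen \cite{DT} and were brought to rewriting in \cite{SqPO}. Their connection with partial maps is well established, and Proposition~\ref{p-par} has two close precedents. Corradini et al.\ \cite[Theorem~1]{AGREE} construct a final pullback complement as a pullback over a partial map classifier, when such classifiers exist. Street \cite{Street} shows that distributivity pullbacks yield bicategorical pullbacks of spans. Our proposition is essentially the form that the latter fact takes for partial maps; we prove it directly, and our contribution is its use to identify the two kinds of propagation. Partial maps and spans also underlie L\"owe's approaches to rewriting \cite{Lowe93,Lowe10}, and a fibrational account of final pullback complements is developed in \cite{BHK}. Our proof relies on none of these results.

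\section{Preliminaries}

In this section, we fix notation and recall partial maps. We write PB, PO and UP for pullback, pushout and universal property, and $gf$ for `$f$ then $g$'. We use freely that PBs preserve monos, and the \emph{pasting lemma}: if two commuting squares are adjacent and the one containing the final vertex is a PB, then the other is a PB iff their composite is.

\subsection{Sesqui-pushout rewriting}

Let $q : Q \to P$ be an arrow and $n : P \mono G$ a mono of a category $\C$. A \emph{final pullback complement} (PBC) of $q$ and $n$ consists of $n^- : Q \mono G^-$ and $g : G^- \to G$ such that $g n^- = n q$ is a PB square with the following UP: for every PB square $f d = n e$ and every $c$ with $q c = e$, there is exactly one $z$ with
\begin{equation}\label{pbc}
g z = f \qquad\text{and}\qquad z d = n^- c.
\end{equation}
A \emph{rule} is an arrow and an \emph{instance} is a mono $m : L \mono G$. The \emph{expansive} rewrite of $G$ by $r : L \to L^+$ is the PO of $r$ and $m$; its \emph{restrictive} rewrite by $r : L^- \to L$ is the PBC of $r$ and $m$. A general sesqui-pushout rewrite is a restrictive rewrite followed by an expansive one.

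\subsection{Hierarchies}

A (valid) \emph{hierarchy} in $\C$ places an object $G_i$ at each node $i$ of a DAG and an arrow $h_{ij} : G_i \to G_j$ on each edge $i \to j$, so that paths with the same endpoints have the same composite. We always call the rewritten node $0$. Its \emph{descendants} are the nodes with a path from $0$ and its \emph{ancestors} those with a path to $0$; both include $0$ itself. In either case, $h_i$ denotes the composite along such a path.

\subsection{Partial maps}

Suppose that $\C$ has PBs. A \emph{partial map} $[n,a] : X \pto Y$ is a pair of a mono $n : P \mono X$ and an arrow $a : P \to Y$, up to isomorphism of $P$; the sub-object $n$ is its \emph{domain}. Composition is defined by $[n',a'][n,a] = [np, a'p']$, where $ap = n'p'$ is a PB square, and is associative by the pasting lemma. This gives the usual category $\Par$ of partial maps \cite{RR}, which contains $\C$ as the subcategory of \emph{total} maps $f = [\id,f]$. Three facts can be read off the definition of composition.
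\begin{itemize}
\item[(P1)] The domain of $vf$ is contained in that of $f$, with equality if $v$ is total. In particular, if $vf$ is total then so is $f$.
\item[(P2)] For a mono $s : X' \mono X$, we have $[sn,a]s = [n,a]$. So pre-composition with $s$ is a bijection from the partial maps $X \pto Y$ with domain contained in $s$ to the partial maps $X' \pto Y$.
\item[(P3)] If $z$ is total and $[n,a]z$ has domain $d$, then $zd = nt$ for a unique arrow $t$, and $[n,a]z = [d,at]$.
\end{itemize}

\section{Forward propagation}\label{s-forward}

In this section, $\C$ has POs and we fix a hierarchy, a rule $r : L \to L^+$ and an instance $m : L \mono G_0$. We recall from \cite{HO} how each descendant is updated.

\paragraph{Definition}
A \emph{forward factorization} at a descendant $i$ consists of arrows $r_i : L \to L_i$, $r_i^+ : L_i \to L^+$ and $x_i : L_i \to G_i$ with
\begin{equation}\label{f-fact}
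r_i^+ r_i = r, \qquad x_i r_i = h_i m.
\end{equation}
A family of these, one for each descendant, is \emph{composable} if each edge $i \to j$ between descendants admits an arrow $\ell_{ij} : L_i \to L_j$ with
\begin{equation}\label{f-comp}
\ell_{ij} r_i = r_j, \qquad r_j^+ \ell_{ij} = r_i^+, \qquad x_j \ell_{ij} = h_{ij} x_i.
\end{equation}
The \emph{updated object} $G_i^+$ is the PO
\begin{equation}\label{f-update}
\begin{tikzcd}
L_i \arrow[r, "r_i^+"] \arrow[d, "x_i"'] & L^+ \arrow[d, "u_i"] \\
G_i \arrow[r, "g_i"'] & G_i^+
\end{tikzcd}
\end{equation}

At node $0$, we always take $r_0 = \id$, $r_0^+ = r$ and $x_0 = m$, so that $G_0^+$ is the rewrite of $G_0$ by $r$. This adds no hypothesis, since $\ell_{0j} = r_j$ satisfies (\ref{f-comp}).

\section{Backward propagation}\label{s-backward}

In this section, $\C$ has PBs and PBCs over monos and we fix a hierarchy, a rule $r : L^- \to L$ and an instance $m : L \mono G_0$. We first recall the definitions of \cite{HO} and then translate them into $\Par$.

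\subsection{Backward propagation by lifting}

For each ancestor $i$, form the PB square $h_i m_i = m p_i$, where $m_i : P_i \mono G_i$ and $p_i : P_i \to L$. (The object $P_i$ is written $L_{G_i}$ in \cite{HO}.) By the pasting lemma, an edge $i \to j$ between ancestors gives a PB square $h_{ij} m_i = m_j p_{ij}$.

\paragraph{Definition}
A \emph{backward factorization} at an ancestor $i$ consists of arrows $r_i : L_i \to L$, $r_i^- : L^- \to L_i$ and $a_i : P_i \to L_i$ with
\begin{equation}\label{b-fact}
r_i r_i^- = r, \qquad r_i a_i = p_i.
\end{equation}
A family of these, one for each ancestor, is \emph{composable} if each edge $i \to j$ between ancestors admits an arrow $\ell_{ij} : L_i \to L_j$ with
\begin{equation}\label{b-comp}
r_j \ell_{ij} = r_i, \qquad \ell_{ij} r_i^- = r_j^-, \qquad \ell_{ij} a_i = a_j p_{ij}.
\end{equation}
The \emph{lifted rule} $q_i$ is the PB of $r_i^-$ along $a_i$ and the \emph{updated object} $G_i^-$ is the PBC of $q_i$ and $m_i$:
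\begin{equation}\label{b-update}
\begin{tikzcd}[column sep=large]
G_i^- \arrow[d, "g_i"'] \arrow[dr, phantom, "\scriptstyle\mathrm{PBC}"] & Q_i \arrow[l, tail, "m_i^-"'] \arrow[d, "q_i"] \arrow[r, "b_i"] \arrow[dr, phantom, "\scriptstyle\mathrm{PB}"] & L^- \arrow[d, "r_i^-"] \\
G_i & P_i \arrow[l, tail, "m_i"] \arrow[r, "a_i"'] & L_i
\end{tikzcd}
\end{equation}

At node $0$, we always take $m_0 = m$, $p_0 = a_0 = r_0 = \id$ and $r_0^- = r$, so that $G_0^-$ is the rewrite of $G_0$ by $r$. Here $\ell_{i0} = r_i$ satisfies (\ref{b-comp}).

\subsection{Backward propagation as a pullback}

The two rows of (\ref{b-update}) are partial maps,
\[
x_i = [m_i, a_i] : G_i \pto L_i \qquad\text{and}\qquad u_i = [m_i^-, b_i] : G_i^- \pto L^-.
\]
Since $x_0 h_i = [m_i, p_i]$ and $x_j h_{ij} = [m_i, a_j p_{ij}]$, the last equations of (\ref{b-fact}) and (\ref{b-comp}) say, respectively, that
\begin{equation}\label{b-dual}
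r_i x_i = x_0 h_i \qquad\text{and}\qquad \ell_{ij} x_i = x_j h_{ij}.
\end{equation}
So, in $\Par$, conditions (\ref{b-fact}) and (\ref{b-comp}) are (\ref{f-fact}) and (\ref{f-comp}) with all arrows reversed, the instance $m$ being replaced by its partial inverse $x_0 = [m,\id]$. The update (\ref{b-update}) is dual to (\ref{f-update}) in the same way.

\begin{Prop}\label{p-par}
For any diagram of the form (\ref{b-update}), the pair $(g_i, u_i)$ is a PB of $x_i$ and $r_i^-$ in $\Par$.
\end{Prop}

\begin{proof}
We drop the index $i$. The PBC square is a PB, so
\[
x g = [m^-, a q] = [m^-, r^- b] = r^- u.
\]
Given $f : X \pto G$ and $v : X \pto L^-$ with $x f = r^- v$, we must show that exactly one $z : X \pto G^-$ satisfies $g z = f$ and $u z = v$. By (P1), the domain of $v$ is contained in that of $f$, and any $z$ with $gz = f$ has the same domain as $f$. By (P2), we may replace $X$ by this domain, i.e.\ assume that $f$ is total and consider only total $z$.

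Form the PB square $f d = m e$. Then $r^- v = x f = [d, a e]$, so $v = [d,w]$ with $r^- w = a e$. The UP of $Q$ gives a unique $c$ with $q c = e$ and $b c = w$.

Let $z$ be any arrow with $g z = f$. As $r^- u z = x f$, the map $uz$ has domain $d$ by (P1); so, by (P3), $u z = [d, b t]$ where $z d = m^- t$. Moreover $q t = e$, because $m q t = g z d = m e$ and $m$ is a mono. Hence
\[
u z = v \iff b t = w \iff t = c \iff z d = m^- c.
\]
Our two conditions on $z$ are thus those of (\ref{pbc}), which have exactly one solution.
\end{proof}

\subsection{Example}

For sets, Proposition~\ref{p-par} says that an element $e$ of $G_i$ is left alone if $x_i(e)$ is undefined, and otherwise receives one copy for each element of $L^-$ above $x_i(e)$. Let the schema $G_0$ be $\{\mathit{person}, \mathit{city}\}$ and let $r$ clone $\mathit{person}$ into $\mathit{staff}$ and $\mathit{student}$. Then $x_i$ is defined on the people of $G_i$ and not on its cities. If $L_i = L$, every person is cloned. If $L_i = L^-$, then $x_i$ declares each person to be staff or a student, and $G_i$ is merely retyped.

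\section{Rewriting general hierarchies}

In this section, we rebuild the arrows between the updated objects. To cover in-place update at the same time, we replace only the objects in a set $S$ of nodes. We say that $S$ is \emph{closed under predecessors} if $j \in S$ implies $i \in S$ for each edge $i \to j$, and dually for \emph{successors}.

\subsection{Rewriting a hierarchy by pullbacks}

Consider a hierarchy in an arbitrary category $\D$, a set $S$ closed under predecessors and an object $K$. For each $i \in S$, suppose given a PB
\[
\begin{tikzcd}
G_i' \arrow[r, "u_i"] \arrow[d, "g_i"'] & K \arrow[d, "y_i"] \\
G_i \arrow[r, "x_i"'] & L_i
\end{tikzcd}
\]
and, for $i \notin S$, put $G_i' = G_i$ and $g_i = \id$.

\begin{Prop}\label{p-hier}
Suppose that each edge $i \to j$ within $S$ admits an arrow $\ell_{ij}$ with $\ell_{ij} x_i = x_j h_{ij}$ and $\ell_{ij} y_i = y_j$. Then, for every edge $i \to j$ of the DAG, there is a unique $k_{ij} : G_i' \to G_j'$ such that
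\begin{equation}\label{edge}
g_j k_{ij} = h_{ij} g_i \qquad\text{and, if } j \in S, \qquad u_j k_{ij} = u_i,
\end{equation}
and these arrows form a hierarchy.
\end{Prop}

\begin{proof}
If $j \notin S$, the first equation defines $k_{ij}$. If $j \in S$, then $i \in S$ and
\begin{equation}\label{cone}
x_j h_{ij} g_i = \ell_{ij} x_i g_i = \ell_{ij} y_i u_i = y_j u_i,
\end{equation}
so the UP of $G_j'$ gives a unique $k_{ij}$.

Now take any path, from $i$ to $j$ say, with old composite $h$ and new composite $k$. By (\ref{edge}), $g_j k = h g_i$; and, if $j \in S$, the whole path lies in $S$ and $u_j k = u_i$. These equations determine $k$ and, since $h$ does not depend on the path, neither does $k$.
\end{proof}

\subsection{Expansive and restrictive rewriting of a hierarchy}

We can now prove the theorem of \cite{HO}. As above, $g_i$ is to be read as the identity when $i \notin S$.

\begin{Thm}
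Consider a hierarchy in $\C$ and a mono $m : L \mono G_0$.
\begin{itemize}
\item[(F)] Suppose that $\C$ has POs and that $r : L \to L^+$ has a composable family of forward factorizations. Let $S$ be a set of descendants of $0$ closed under successors, and replace $G_i$ by $G_i^+$ for $i \in S$. Then every edge $i \to j$ has a unique arrow $k_{ij}$ between the resulting objects such that $k_{ij} g_i = g_j h_{ij}$ and, if $i \in S$, $k_{ij} u_i = u_j$.
\item[(B)] Suppose that $\C$ has PBs and PBCs over monos and that $r : L^- \to L$ has a composable family of backward factorizations. Let $S$ be a set of ancestors of $0$ closed under predecessors, and replace $G_i$ by $G_i^-$ for $i \in S$. Then every edge $i \to j$ has a unique arrow $k_{ij}$ between the resulting objects such that $g_j k_{ij} = h_{ij} g_i$ and, if $j \in S$,
\begin{equation}\label{b-edge}
k_{ij} m_i^- = m_j^- t \quad\text{and}\quad b_j t = b_i \quad\text{for some } t : Q_i \to Q_j.
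\end{equation}
\end{itemize}
In both cases, the arrows $k_{ij}$ form a hierarchy in $\C$ on the original DAG.
\end{Thm}

\begin{proof}
(F) is Proposition~\ref{p-hier} for $\D = \C^{\mathrm{op}}$ and the reversed DAG, with $K = L^+$ and $y_i = r_i^+$; its hypotheses are given by (\ref{f-comp}) and (\ref{f-update}).

For (B), apply Proposition~\ref{p-hier} to $\D = \Par$, with $K = L^-$ and $y_i = r_i^-$; its hypotheses are given by (\ref{b-comp}), (\ref{b-dual}) and Proposition~\ref{p-par}. It remains to read (\ref{edge}) in $\C$. Any $k$ with $g_j k = h_{ij} g_i$ is total, by (P1). If $j \in S$, it satisfies $r_j^- u_j k = x_j h_{ij} g_i = r_j^- u_i$ by (\ref{cone}), so $u_j k$ has domain $m_i^-$. By (P3), the equation $u_j k = u_i$ is then precisely (\ref{b-edge}).
\end{proof}

Taking $S$ to be all the descendants, or all the ancestors, gives the fully rewritten hierarchy. It is unique up to canonical isomorphism, as its objects are defined by UPs, and it does not depend on the choice of the $\ell_{ij}$. Its arrows are those of \cite{HO}. In (F), the defining equations are the same. In (B), we have $m_j q_j t = g_j k_{ij} m_i^- = h_{ij} m_i q_i = m_j p_{ij} q_i$; so $t$ is the unique arrow with $q_j t = p_{ij} q_i$ and $b_j t = b_i$, which is the one used there to connect the lifted rules.

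For \emph{in-place} update of a finite hierarchy, list the descendants so that each comes after its successors or, in case (B), list the ancestors so that each comes after its predecessors. Every initial segment of the list is a permitted $S$, so every intermediate state is a hierarchy. The equations for an edge depend only on which of its endpoints lie in $S$, so each step changes only one object and its incident arrows.

A general sesqui-pushout rule is handled by (B) and then by (F) at the instance $m_0^-$, given composable factorizations for each. As in \cite{HO}, a clean-up rule is simply a further application of the theorem.

\subsection{The strict and canonical phases}

The proof of the theorem is complete. For comparison, we recover the second description of $G_i^-$ in \cite{HO}: first rewrite $G_0$ by $r_i$ and retype $G_i$ (the \emph{strict} phase); then rewrite by $r_i^-$ and pull $G_i$ back (the \emph{canonical} phase).

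Let $m' : L_i \mono T$ and $t' : T \to G_0$ be the PBC of $r_i$ and $m$, put $w = [m',\id]$ and let $k$ be the composite from $i$ to $0$ in the fully rewritten hierarchy. By Proposition~\ref{p-par}, the bottom square below is a PB in $\Par$.
\[
\begin{tikzcd}
G_i^- \arrow[r, "k"] \arrow[d, "g_i"'] & G_0^- \arrow[r, harpoon, "u_0"] \arrow[d, "t^-"'] & L^- \arrow[d, "r_i^-"] \\
G_i \arrow[r, "h'"'] & T \arrow[r, harpoon, "w"] \arrow[d, "t'"'] & L_i \arrow[d, "r_i"] \\
& G_0 \arrow[r, harpoon, "x_0"'] & L
\end{tikzcd}
\]
Its UP, applied to the pairs $(h_i, x_i)$ and $(g_0, r_i^- u_0)$, gives $h'$ and $t^-$, which are total by (P1). The left square commutes, as we see by composing with $t'$ and $w$ and using $g_0 k = h_i g_i$ and $u_0 k = u_i$. The right-hand and upper rectangles are PBs by Proposition~\ref{p-par}. By the pasting lemma, so is the upper right square, and then so is the left one.

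The former identifies $G_0^-$, by Proposition~\ref{p-par} and uniqueness of PBs, with the rewrite of $T$ by $r_i^-$ at $m'$. The latter is also a PB in $\C$, by (P1), so $G_i^-$ is the result of the canonical phase. This is the agreement established by Proposition~1 of \cite{HO}. The same diagram, reversed and read in $\C$ with POs, gives the two phases of forward propagation.

\subsection{Example}

Limits and colimits of diagrams are computed pointwise, so one might expect to deduce Proposition~\ref{p-hier} by making the $L_i$ into a hierarchy. Composability is too weak for this. Consider forward propagation for directed graphs, over the DAG with edges $0 \to 1$, $1 \to 2 \to 4$ and $1 \to 3 \to 4$. Let $L = G_0$ be empty and let $L^+$ and $G_1, \dots, G_4$ be a node with a loop, so that (\ref{f-fact}) and (\ref{f-comp}) hold for any choice of arrows. Take $L_1$ to be a node without edges, $L_2$ and $L_3$ to be directed cycles of lengths $2$ and $3$, and $L_4$ to be their disjoint union. The $\ell_{ij}$ exist but, as neither cycle maps to the other, $\ell_{24}\ell_{12} \neq \ell_{34}\ell_{13}$ for every choice. Our proof covers such cases because the $\ell_{ij}$ occur only in (\ref{cone}), one edge at a time.

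\section{Conclusions}

We have shown that the propagation theorem of \cite{HO}, for a monic instance and composable factorizations, is one statement about PBs read in two categories: $\C^{\mathrm{op}}$ for expansive rewriting and $\Par$ for restrictive rewriting. The argument needs neither image factorizations nor the preservation of monos by POs; in \cite{HO}, these serve to present forward updates as rule applications with monic instances.

It would be interesting to know whether partial maps also shorten the theory of reversing and composing rewrites of hierarchies \cite{HO2}. There, the two directions interact, so duality alone is unlikely to suffice.

\end{document}
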